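# Overparameterization Does Not Remove the Bias of Clipped SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized models fit their training data exactly, and this has been proposed as the reason why gradient clipping does no harm. We show that this explanation fails for non-convex models, and we determine when it holds. Consider models whose tangent kernel has its spectrum in a fixed interval of ratio $\kappa$, trained by SGD damped by a function of the batch loss and gradient norm. Let $\omega$ be the largest factor by which the gradient norm can change the damping at a fixed loss. If $(\sqrt\kappa-1)(\sqrt\omega-1)<2$, the method converges linearly on all such models. If the inequality is reversed, it stalls on some of them. For clipped and normalized SGD the threshold is $\kappa=11.44\ldots$, at every batch size and clipping radius. The only rules that are safe for all $\kappa$ are those that ignore the gradient norm. The failure also occurs in a standard model: we construct a matrix sensing problem on which, at every large width and from Gaussian initialization, SGD reaches zero loss while clipped SGD does not even halve it.

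## 1 Introduction

Large models are commonly trained until they fit the training set, often by a stochastic gradient method with clipping. Clipping stabilizes training and bounds the influence of each sample in DP-SGD [1]. It is also biased: the mean clipped gradient can vanish at a point that is not stationary [4, 10].

Lobanov and Koloskova [14] proposed that overparameterization removes this bias. They model overparameterization by the strong growth condition (SGC), $\mathbb E\|\nabla f_i\|^2\le\rho\|\nabla f\|^2$. Under it, they prove deterministic rates for clipped SGD (ClipSGD) with batch size $B\ge72(\rho-1)$ and for normalized SGD (NSGD) with $B\ge64(\rho-1)$.

This leaves a central case open. The usual quantitative meaning of overparameterization is a uniformly positive definite tangent kernel [13, 16]. For such models $\rho$ is at least the number of samples (Proposition 2.3), so the required batches exceed the data set. Yet for the same models the mean clipped gradient vanishes only at zero loss, so the known mechanism of bias is absent. Does ClipSGD with an ordinary batch size reach zero loss?

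In general it does not. Clipping weights the samples by their gradient norms. In a nonlinear model these weights change as the parameters move, and the method can keep moving without making progress. Our contributions are the following.

- (**Section 4.1**). We give an explicit overparameterized model with $n$ samples on which ClipSGD diverges for every batch size $B\le n/8$, clipping radius and constant step size, from a distant enough starting point.
- (**Section 4.2**). We find the exact boundary between convergence and stalling for a family of methods that includes ClipSGD, NSGD and damped Polyak steps. A method in the family is safe on all uniformly conditioned models if and only if its damping depends on the loss alone.
- (**Section 4.3**). We show that width and random initialization do not help. ClipSGD and NSGD stall on a fixed, exactly solvable matrix sensing problem, however many parameters are used.

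## 2 Problem Setup

A model is a map $h:\mathbb R^d\to\mathbb R^n$ with labels $y\in\mathbb R^n$ and residual $r=h(x)-y$. We minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\tfrac12r_i(x)^2 .$$
Let $J=Dh$ be the Jacobian and $K=JJ^\top$ the tangent kernel.

### 2.1 Assumptions on the objective function

Fix a batch size $B$, numbers $0<\mu\le\Lambda$, and an interval $\mathcal I=[j_-,j_+]\subseteq[\sqrt\mu,\sqrt\Lambda]$. Put $\kappa=\Lambda/\mu$.

**Assumption 2.1.** Each $\nabla h_i$ is $\beta$-Lipschitz for some $\beta$. For all $x$, and all $v$ with at most $B$ nonzero entries,
$$\mu I\preceq K(x)\preceq\Lambda I,\qquad j_-^2\|v\|^2\le v^\top K(x)v\le j_+^2\|v\|^2 .\tag{1}$$

For $\mathcal I=[\sqrt\mu,\sqrt\Lambda]$ the second condition is automatic, and (1) is the uniform conditioning of [13, 16], imposed globally. A narrower interval gives a finer statement. For $B=1$ it says that the norms $\|\nabla h_i\|$ stay in $\mathcal I$.

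### 2.2 Assumptions on the gradient oracle

Each iteration draws an independent uniform subset $S\subseteq[n]$ of size $B$. Let $r_S$ be $r$ with the entries outside $S$ set to zero. The oracle returns
$$f_S=\frac{\|r_S\|^2}{2B},\qquad\nabla f_S=\frac{J^\top r_S}{B}.$$
The gradient is then multiplied by $\alpha(f_S,\|\nabla f_S\|)$, and a zero gradient gives a zero update.

**Definition 2.2.** A *damping rule* is a locally Lipschitz function $\alpha:(0,\infty)^2\to(0,1]$ such that $\alpha(t^2\ell,tg)$ is non-increasing in $t$ and $t\,\alpha(t^2\ell,tg)$ is non-decreasing in $t$. Its *distortion* is
$$\omega=\sup_{t>0,\ j,j'\in\mathcal I}\frac{a(t,j)}{a(t,j')},\qquad\text{where }a(t,j)=\alpha\Big(\frac{t^2}{2B},\frac{tj}{B}\Big).$$
We also write $\underline a(t)=\min_{j\in\mathcal I}a(t,j)$.

The monotonicity conditions say that a larger residual is damped at least as much but does not give a shorter step.

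| Method | $\alpha(\ell,g)$ | $\omega$ |
|---|---|---|
| ClipSGD | $\min\{1,c/g\}$ | $j_+/j_-$ |
| NSGD | $\lambda/(g+\lambda)$ | $j_+/j_-$ |
| Capped Polyak step [15], with $cB\le2j_-^2$ | $\min\{1,c\ell/g^2\}$ | $(j_+/j_-)^2$ |
| Value clipping [5] | $\min\{1,c/\sqrt\ell\}$ | $1$ |
| SGD | $1$ | $1$ |

**Proposition 2.3.** *Under Assumption 2.1:*

1. *The model interpolates any labels, and $\|\nabla f\|^2\ge2\mu f/n$.*
2. *$f$ is $(L_0,L_1)$-smooth in the sense of [14], with $L_0=\Lambda/n$ and $L_1=\beta\sqrt{n/\mu}$.*
3. *SGC holds, and its best constant satisfies $n\le\rho\le\kappa n$.*
4. *For every damping rule, the mean update vanishes only where $f=0$.*

The proof is in Appendix A.1. These objectives therefore meet the non-convex assumptions of [14]. Only the batch size condition is dropped.

## 3 Related works

**Clipping bias.** The examples in [4, 10] are spurious zeros of the mean clipped gradient. Song et al. [17] show that clipping acts as Huberization on convex generalized linear models, and that in general it need not give the gradient field of a natural objective. Our potential function extends their Huberized loss to batches. Error feedback removes the bias by changing the algorithm [9]. *Under Assumption 2.1 there are no spurious zeros, so the failures proved here have a different cause.*

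**Clipping under interpolation.** For convex losses, clipped steps do not increase the distance to a common minimizer [6, 14]. For non-convex models, Bu et al. [3, Theorem 1] observe that per-sample clipping replaces $K$ by a non-symmetric matrix, so the loss need not be monotone. They prove that if the loss converges with vanishing derivative, its limit is zero. Tucat et al. [19] prove convergence on wide networks for a regularized clipping of the full gradient. *We settle whether the loss converges, for the unmodified stochastic methods.*

**Origin of the tools.** The inequality $(\sqrt\kappa-1)(\sqrt\omega-1)<2$ is Strang's condition for the symmetrized product of two positive matrices to be positive [18], and the angle argument goes back to Gustafson [8]. That matrix factorization is a non-commuting parametrization is known [7, 12], and our loop in Appendix B.4 is of the kind familiar from nonholonomic control [2]. *A product that is not positive only lets a potential increase for an instant. Our constructions show that one smooth model can sustain the effect indefinitely, under sampling noise.*

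## 4 Stochastic Setup with an Arbitrary Batch Size

We study the following method.

> **Algorithm 1 (Damped SGD).** Input: $x^0$, batch size $B$, rule $\alpha$, deterministic step sizes $\eta_k>0$. For $k=0,1,\dots$:
> 1. Draw a batch $S$.
> 2. Set $x^{k+1}=x^k-\eta_k\,\alpha\big(f_S(x^k),\|\nabla f_S(x^k)\|\big)\nabla f_S(x^k)$.

### 4.1 An explicit divergent model

Let $\pi\ge0$ be smooth, 1-periodic and supported in $(0,1/n)+\mathbb Z$, with integral one over a period. On $\mathbb R^n\times\mathbb R$ define
$$h_i(w,z)=w_i+\varphi(z-i/n),\qquad\varphi(z)=-z+2\int_0^z\pi,\qquad y=0.\tag{2}$$

**Theorem 4.1 (Divergence, ClipSGD).** *Model (2) satisfies Assumption 2.1. Let $B\le n/8$, $c>0$ and $\eta_k=\eta>0$, and start ClipSGD at $w=0$, $z=D\ge2cB+6$. With probability at least $1-n\exp(-D/(23\eta c))$,*
$$f(x^k)\ge\frac{(\eta ck)^2}{288}\qquad\text{for all }k.$$

The proof is in Appendix B.1. Each output falls slowly in $z$ and occasionally rises steeply, with a net increase. Clipping suppresses the one sample that is currently rising, so $z$ keeps growing.

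**Comparison to the prior works.** The proof also works for sampling with replacement, as in [14]. So a batch size of order $n$ is necessary for any guarantee that covers all uniformly conditioned models.

### 4.2 The exact criterion

We begin with the positive result. Define
$$\gamma=\frac{4\sqrt{\kappa\omega}-(\kappa-1)(\omega-1)}{(\kappa+1)(\omega+1)},$$
which has the same sign as $2-(\sqrt\kappa-1)(\sqrt\omega-1)$.

**Theorem 4.2 (Convergence).** *Let Assumption 2.1 hold and $(\sqrt\kappa-1)(\sqrt\omega-1)<2$. For $\delta\in(0,1)$, let $D=f(x^0)/\delta>0$, let $R$ solve $R^2\underline a(R)=2nD$, and put $a_*=\underline a(R)$. If*
$$\eta_k\le\frac{\gamma\mu B}{16\,\omega^2\Lambda\,(\Lambda+\beta n\sqrt{2D})},$$
*then with probability at least $1-\delta$, for all $k$,*
$$f(x^k)\le\frac{f(x^0)}{\delta a_*}\exp\Big(-\frac{\gamma\mu a_*^2}{n}\sum_{l<k}\eta_l\Big).$$

The proof is in Appendix B.2. No lower bound on $B$ is needed. The converse uses the following notion.

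**Definition 4.3.** The method *stalls* from $x^0$, with constant $\nu>0$, if $f(x^0)>0$ and, for all step sizes $\nu\ge\eta_0\ge\eta_1\ge\cdots$ and all $N\le\infty$,
$$\mathbb P\big(f(x^k)\ge\tfrac12f(x^0)\text{ for all }k\le N\big)\ge1-5\sum_{k<N}e^{-\nu/\eta_k}.$$

With a constant step $\eta$, a stalling method needs a number of iterations exponential in $1/\eta$ to halve the loss. With $\eta_k=\eta(k+1)^{-s}$ and $0<s\le1$, it never halves the loss, with probability tending to one as $\eta\to0$.

**Theorem 4.4 (Stalling).** *Fix any $B,\mu,\Lambda,\mathcal I$ and any damping rule with $(\sqrt\kappa-1)(\sqrt\omega-1)>2$. There is a smooth model satisfying Assumption 2.1 and a point from which Algorithm 1 stalls.*

The proof is in Appendix B.3.

**Corollary 4.5.** *Let $\mathcal I=[\sqrt\mu,\sqrt\Lambda]$, and let $B$ be arbitrary.*

1. *ClipSGD and NSGD, with any $c$ and $\lambda$, converge on every model if $\kappa<\tau^4=11.44\ldots$ and stall on some model if $\kappa>\tau^4$. Here $\tau$ is the real root of $\tau^3=\tau^2+\tau+1$.*
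2. *For the Polyak rule in the table, the threshold is $3+2\sqrt2$.*
3. *A damping rule converges on every model, for all $\mu$ and $\Lambda$, if and only if $\alpha(\ell,g)$ does not depend on $g$.*

*Proof.* For the first two claims, substitute $\omega=\sqrt\kappa$ and $\omega=\kappa$. If $\alpha$ ignores $g$, then $\omega=1$ and Theorem 4.2 applies. Otherwise $\omega>1$ for some interval. Enlarging the interval does not decrease $\omega$ and makes $\kappa$ arbitrarily large, so Theorem 4.4 applies. ∎

**Comparison to the prior works.** Theorem 4.2 gives linear convergence of the loss already at $B=1$, whereas [14, Theorems 4.1 and 4.3] require $B\ge64(n-1)$ on these models. Theorem 4.4 shows that the convergence hypothesis in [3] cannot be removed.

The finer form of the criterion measures how much the features may change. For large $\kappa$, single-sample clipping can fail once $j_+/j_-$ exceeds about $1+4/\sqrt\kappa$. At $\kappa=10^4$, a 5% variation in the norms $\|\nabla h_i\|$ is enough. Value clipping is safe for every $\kappa$ and still bounds the update direction, by $c\sqrt{2\Lambda/B}$.

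### 4.3 Matrix sensing at every width

So far the model was built for the purpose. We now fix a standard model [7] and choose only the data. For symmetric $6\times6$ matrices $A_i$ and $X^*\succ0$, let
$$h_i(U)=\langle A_i,UU^\top\rangle,\qquad y_i=\langle A_i,X^*\rangle,\qquad U\in\mathbb R^{6\times m}.$$
Diagonalizing $A_i$ shows that this is also a convolutional layer with $m$ filters, square activation and a fixed signed readout. The entries of $U^0$ are independent $\mathcal N(0,1/m)$.

**Theorem 4.6 (Matrix sensing).** *Fix $B$, and fix either ClipSGD with radius $c$ or NSGD with parameter $\lambda$. There are matrices $A_1,\dots,A_n$ spanning the symmetric matrices, a matrix $X^*\succ0$, and constants $C,\nu>0$ with the following property. For every width $m$, with probability at least $1-C/m$ over $U^0$:*

1. *For every $\delta>0$, SGD with $\eta_k\le\bar\eta(\delta)$ and $\sum_k\eta_k=\infty$ satisfies $U^k(U^k)^\top\to X^*$ with probability at least $1-\delta$. Here $\bar\eta(\delta)>0$ does not depend on $m$.*
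2. *The clipped or normalized method stalls from $U^0$ with constant $\nu$.*

The proof is in Appendix B.4, and it gives an open set of such measurements. The data are fixed before the width, so the ratio of parameters to samples is arbitrarily large.

## 5 Discussion and Limitation

First, per-sample clipping followed by averaging, which is DP-SGD without noise, has the same mean update as $B=1$. Averaging also preserves the bounds on the norm and second moment of the update. Theorems 4.2, 4.4 and 4.6 with $B=1$ therefore hold for it at any batch size, including the full batch.

Second, Theorem 4.2 needs Assumption 2.1 only on a ball whose radius is independent of $d$ and $\beta$ (Remark B.1). If the kernel is nearly constant on that ball and has equal diagonal entries, then $\omega$ is close to one for $B=1$. Per-sample clipping is thus safe in this lazy regime.

Third, the negative results concern worst-case data and the squared loss. Theorems 4.4 and 4.6 concern small steps, and they handle $B>1$ by adding samples that are already fitted or nearly so. The kernel in Theorem 4.6 is singular, so that theorem is separate from the criterion. We do not treat equality in the criterion, momentum, privacy noise or ReLU networks, and we report no experiments.

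## 6 Conclusion

A positive definite tangent kernel removes the spurious zeros of the mean clipped gradient, but it does not make ClipSGD converge. Worst-case convergence is decided by one inequality between the conditioning of the kernel and the distortion of the rule, and extra width does not prevent failure. Among the rules studied here, exactly those that damp by the loss are safe on all uniformly conditioned models.

# APPENDIX

## A Auxiliary Results

**Basic inequalities.** We use three classical facts.

- *Hoeffding.* If $|Z|\le s$, then $\mathbb Ee^{\theta Z}\le\exp(\theta\,\mathbb EZ+\theta^2s^2/2)$.
- *Ville.* A non-negative supermartingale started at $M_0$ ever reaches $t$ with probability at most $M_0/t$.
- *Kantorovich.* A positive definite matrix of condition number at most $s$ turns every vector by at most $\vartheta(s)=\arccos\frac{2\sqrt s}{s+1}$. Equality holds for $\operatorname{diag}(1,s)$ and the vector $(\sqrt s,1)$.

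Since $\sin\vartheta(s)=\frac{s-1}{s+1}$, we have $\gamma=\cos(\vartheta(\kappa)+\vartheta(\omega))$. The numerator of $\gamma$ equals $(\sqrt\kappa+\sqrt\omega)^2-(\sqrt{\kappa\omega}-1)^2$, which gives the sign claimed in Section 4.2.

If $\gamma>0$, $\mu I\preceq K\preceq\Lambda I$ and $I\preceq W\preceq\omega I$, the triangle inequality for angles gives
$$\langle Kv,Wv\rangle\ge\gamma\|Kv\|\|Wv\|\ge\gamma\mu\|v\|^2.\tag{3}$$

### A.1 Proof of Proposition 2.3

1. The equation $\dot x=J^\top K^{-1}(y-h(x(0)))$ has a bounded continuous right-hand side, and a solution satisfies $h(x(1))=y$. Also $\|\nabla f\|^2=r^\top Kr/n^2\ge2\mu f/n$.

2. Write $n(\nabla f(x')-\nabla f(x))=J(x')^\top(r'-r)+(J(x')-J(x))^\top r$. Its norm is at most $(\Lambda+\beta\sqrt n\|r\|)\|x'-x\|$, and $\|r\|\le n\|\nabla f(x)\|/\sqrt\mu$.

3. The SGC ratio is $n\sum_iK_{ii}r_i^2/(r^\top Kr)\le\kappa n$. By claim 1, some $x$ has $r=(1,0,\dots,0)$, and there the ratio is $n$.

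4. The mean update is $-\frac\eta nJ^\top u$, where $u_i$ is a positive multiple of $r_i$. The matrix $J^\top$ is injective. ∎

### A.2 A trapping lemma

**Lemma A.1.** *Let $x^{k+1}=x^k+\eta_kg(x^k,S_k)$ with i.i.d. $S_k$, and let $\bar g(x)=\mathbb Eg(x,S)$. Let $V_1,\dots,V_p$ be $C^2$ functions and $\mathcal T=\{\max_jV_j\le2\}$. Suppose that for some $C\ge1$:*

- *$\|g\|\le C$ on $\mathcal T$;*
- *$\|\nabla V_j\|\le C$ and $\|\nabla^2V_j\|\le C$ within distance 1 of $\mathcal T$;*
- *$\langle\nabla V_j,\bar g\rangle\le-1/C$ on the shell $\mathcal T_j=\mathcal T\cap\{V_j\ge1\}$.*

*Put $\nu=1/(2C^5)$. If $\max_jV_j(x^0)\le1$ and $\nu\ge\eta_0\ge\eta_1\ge\cdots$, the iterates leave $\mathcal T$ by time $N$ with probability at most $p\sum_{k<N}e^{-\nu/\eta_k}$.*

*Proof.* A step from $\mathcal T$ changes $V_j$ by an amount $Z_k$ with $|Z_k|\le C^2\eta_k\le1/2$. From $\mathcal T_j$, its conditional mean is at most $-\eta_k/C+C^3\eta_k^2/2\le-\eta_k/(2C)$. So for $k\ge l$ and $\theta=1/(C^5\eta_l)$, Hoeffding's inequality gives $\mathbb E[e^{\theta Z_k}\mid x^k]\le1$ on $\mathcal T_j$.

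Suppose $V_j>2$ at the first exit, and let $l$ be the last earlier time with $V_j(x^l)\le1$. Then $V_j(x^{l+1})\le3/2$, and from time $l+1$ the function $V_j$ gains at least $1/2$ through steps taken from $\mathcal T_j$.

For fixed $j$ and $l$, apply Ville's inequality to $\exp(\theta(V_j(x^k)-V_j(x^{l+1})))$, stopped on leaving $\mathcal T_j$. This gain has probability at most $e^{-\theta/2}=e^{-\nu/\eta_l}$. Sum over $j$ and $l$. ∎

**Remark A.2 (Padding).** Add $n'$ samples whose losses and gradients vanish, and call the original samples *active*. Let $P_1$ and $P_2$ be the probabilities that a batch has exactly one, or at least two, active samples. Then $P_2/P_1\to0$ as $n'\to\infty$. The updates are bounded on $\mathcal T$ independently of $n'$. For large $n'$ it therefore suffices to check the drift condition for the sum of the updates produced by single active samples.

## B Missing Proofs for Section 4

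### B.1 Proof of Theorem 4.1

We have $K=I+bb^\top$ with $b_i=\varphi'(z-i/n)$. Both $\varphi'$ and $\varphi''$ are bounded, so Assumption 2.1 holds with $\mu=1$. At any $z$, at most one index has $b_i\ne-1$; call it *steep*. Since $|\varphi(z)-z|\le2$, the quantity $Y_i=w_i+z$ satisfies $|r_i-Y_i|\le3$.

Put $s=\sqrt2\eta c$, and stop at the first $k$ with $Y_i^k<D/2+ks/16$ for some $i$. Before that time every $r_i\ge cB$, so $\|\nabla f_S\|\ge c$ and the step has length $\eta c$. In particular, the increment satisfies $|\Delta Y_i|\le s$.

With probability at least $1-2B/n\ge3/4$, the batch contains neither $i$ nor the steep index. In that case
$$\Delta Y_i=\eta c\,\frac{\|r_S\|_1}{\sqrt{\|r_S\|^2+\|r_S\|_1^2}}\ge\frac s2 .$$
Hence $\mathbb E\Delta Y_i\ge\frac34\cdot\frac s2-\frac s4=\frac s8$.

By Hoeffding's inequality, the stopped process $\exp(-(Y_i^k-D-ks/16)/(8s))$ is a supermartingale. By Ville's inequality and a union bound, we ever stop with probability at most $ne^{-D/(16s)}\le ne^{-D/(23\eta c)}$. Otherwise $r_i(x^k)\ge ks/16\ge\eta ck/12$ for all $i$ and $k$. ∎

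### B.2 Proof of Theorem 4.2

**Step 1: the potential.** The function $\underline a$ is non-increasing, and $\psi(t)=t\,\underline a(t)$ is non-decreasing. Extend both to $t=0$ by continuity. Define
$$\Psi(t)=\int_0^t\psi,\qquad\phi(r)=\frac1B\mathbb E\,\Psi(\|r_S\|),\qquad w_i=\mathbb E\big[\underline a(\|r_S\|)\mid i\in S\big],\qquad v_i=w_ir_i.$$
We have $\underline a(\|r\|)\le w_i\le1$ and $\frac12\underline a(t)t^2\le\Psi(t)\le\frac12t^2$. Therefore
$$\underline a(\|r\|)f\le\frac1{2n}\sum_iw_ir_i^2\le\phi\le f,\qquad\|v\|_1\le n\sqrt{2\phi}.\tag{4}$$
The map $s\mapsto\Psi(\sqrt s)$ is concave, with derivative $\frac12\underline a(\sqrt s)$. So for any $r'$,
$$\phi(r')-\phi(r)\le\frac1{2n}\sum_iw_i(r_i'^2-r_i^2)\le\frac1n\langle v,r'-r\rangle+\frac1{2n}\|r'-r\|^2.\tag{5}$$

**Step 2: a growth bound.** We claim that
$$\mathbb E\,\psi(\|r_S\|)^2\le\frac{16B}n\|v\|^2.\tag{6}$$
Let $\bar t$ be a median of $\|r_S\|$. A uniform batch containing $i$ is obtained from a uniform batch by swapping $i$ for a random element when $i$ is absent. This raises the squared norm by at most $r_i^2$, so $w_i\ge\frac12\underline a\big(\sqrt{r_i^2+\bar t^2}\big)$.

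On the event $\|r_S\|\ge\bar t$, it follows that
$$\sum_{i\in S}v_i^2\ge\tfrac14\underline a(\sqrt2\|r_S\|)^2\|r_S\|^2=\tfrac18\psi(\sqrt2\|r_S\|)^2\ge\tfrac18\psi(\|r_S\|)^2.$$
Since $\psi$ is non-decreasing, this event carries at least half of $\mathbb E\psi(\|r_S\|)^2$. Finally, $\mathbb E\sum_{i\in S}v_i^2=\frac Bn\|v\|^2$, which proves (6).

**Step 3: descent.** The step is $\Delta=-\frac\eta B\alpha_SJ^\top r_S$, where $\alpha_S=a(\|r_S\|,j)$ for some $j\in\mathcal I$. Thus $\underline a(\|r_S\|)\le\alpha_S\le\omega\,\underline a(\|r_S\|)$. Together with (6), this gives
$$\mathbb E\Delta=-\frac\eta nJ^\top Wv,\qquad\mathbb E\|\Delta\|^2\le\frac{16\eta^2\omega^2\Lambda}{Bn}\|v\|^2$$
for a diagonal matrix with $I\preceq W\preceq\omega I$.

The new residual satisfies $\|r'-r\|^2\le\Lambda\|\Delta\|^2$ and $\|r'-r-J\Delta\|_\infty\le\frac\beta2\|\Delta\|^2$. By (3) and (5),
$$\mathbb E\phi(r')\le\phi(r)-\frac{\eta\|v\|^2}{n^2}\Big(\gamma\mu-\frac{8\eta\omega^2\Lambda(\Lambda+\beta\|v\|_1)}B\Big).$$

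Suppose $\phi\le D$. By (4) and the step size condition, the bracket is at least $\gamma\mu/2$. Also by (4), $\|r\|\le R$, because $t^2\underline a(t)$ is strictly increasing. Hence $\|v\|^2\ge a_*^2\|r\|^2\ge2na_*^2\phi$. With $\mu_*=\gamma\mu a_*^2/n$, we obtain $\mathbb E\phi(r')\le e^{-\mu_*\eta}\phi(r)$.

**In summary.** Let $T_k=\sum_{l<k}\eta_l$. The process $e^{\mu_*T_k}\phi(r^k)$, stopped when it first exceeds $D$, is a supermartingale that starts at or below $\delta D$. With probability at least $1-\delta$ it never exceeds $D$. On that event, (4) gives $f(x^k)\le De^{-\mu_*T_k}/a_*$. ∎

**Remark B.1.** Before the stopping time, $\|r^k\|\le Re^{-\mu_*T_k/2}$. Since $\mu_*\eta_k\le1$, the steps have total length at most $4\sqrt\Lambda R/(B\mu_*)$. Assumption 2.1 is used only on the ball of this radius around $x^0$.

### B.3 Proof of Theorem 4.4

We find a periodic path of kernels along which the mean update leaves the residual unchanged over a period. We then build a model that has these kernels along an attracting curve and satisfies (1) everywhere.

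**Step 1: a kernel that increases the total residual.** By continuity, we can choose $\mu<\mu'<\Lambda'<\Lambda''<\Lambda$, a number $t_0>0$, and interior points $j_1,j_2$ of $\mathcal I$ such that $\omega'=a(t_0,j_2)/a(t_0,j_1)>1$ and
$$\vartheta(\Lambda'/\mu')+\vartheta(\omega')>\pi/2.$$

Take $\mathbf j\in\{j_1,j_2\}^q$, and let $u^*=a(t_0,\mathbf j)$ entrywise. As the fraction of entries equal to $j_2$ tends to $1/(1+\omega')$, the angle between $u^*$ and $\mathbf 1$ tends to $\vartheta(\omega')$. By the equality case of Kantorovich's inequality, some symmetric $C^*$ with eigenvalues in $\{\mu',\Lambda'\}$ turns $u^*$ by $\vartheta(\Lambda'/\mu')$ away from $\mathbf 1$, within their plane. So we can fix $q$, $\mathbf j$ and $C^*$ with $\mathbf 1^\top C^*u^*<0$.

Split $n$ samples into $q$ equal groups. Let $E$ be the averaging matrix of size $n/q$, and let $\mathcal G$ be the space of vectors that are constant on each group. Define
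$$\mathsf K(C,\mathbf j)=C\otimes E+\operatorname{diag}(\mathbf j)^2\otimes(I-E),$$
$$K_0=\mathsf K(\Lambda'I,j_1\mathbf 1),\qquad K_1=\mathsf K(C^*,\mathbf j),\qquad\bar K=\mathsf K(\Lambda''I,j_1\mathbf 1).$$
The matrix $\mathsf K(C,\mathbf j)$ acts as $C$ on $\mathcal G$, and its other eigenvalues are the $\mathbf j_l^2$. Its entries differ from those of $\operatorname{diag}(\mathbf j)^2\otimes I$ by $O(1/n)$. So for large $n$, all three matrices lie in the open convex set $\mathcal K$ of symmetric matrices that satisfy (1) strictly.

Write $u(K)_i=a(t_0,\sqrt{K_{ii}})$. Then $\frac qn\mathbf 1^\top K_1u(K_1)\to\mathbf 1^\top C^*u^*$ as $n\to\infty$. Let $L$ be a Lipschitz constant of $s\mapsto a(t_0,\sqrt s)$ on $[j_-^2,j_+^2]$. Fix $n$ so large that, in addition,
$$\mathbf 1^\top K_1u(K_1)<0<\mathbf 1^\top K_0u(K_0),\qquad n\,\underline a(t_0)\ge2L\Lambda+1.\tag{7}$$

We will choose $\varepsilon_1$, then $\varepsilon_2$, then $T$, then $\varepsilon_3$. The constants in the $O(\cdot)$ terms of Steps 4 and 5 do not depend on these four numbers.

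**Step 2: Jacobians.** Let $K_\sigma=(1-\sigma)K_0+\sigma K_1$ for $\sigma\in[0,1]$. Let $u_\sigma$ be a Bernstein polynomial within $\varepsilon_2$ of $u(K_\sigma)$. It is positive, lies in $\mathcal G$, and is exact at $\sigma=0$ and $\sigma=1$.

The parameter space is $\mathbb R^n\times\mathbb R^n\times\mathbb R$. Call the last coordinate $z$ and its basis vector $e_z$, and let $A=(\bar K^{1/2},0,0)$. For a pair $(K,u)=(K_\sigma,u_\sigma)$, put
$$p=-\frac{Ku}{\sqrt{u^\top Ku}},\qquad\mathbf t=\Big(\frac p{\sqrt{\Lambda''}},\,0,\,\sqrt{1-\frac{\|p\|^2}{\Lambda''}}\Big),\qquad N=\big(0,\,K^{1/2}(I-\hat v\hat v^\top),\,0\big),$$
where $\hat v=K^{1/2}u/\|K^{1/2}u\|$.

We have $p\in\mathcal G$ and $\|p\|^2\le\Lambda'$. So $\mathbf t$ is a unit vector with $A\mathbf t=p$ and $\mathbf t_z\ge\sqrt{1-\Lambda'/\Lambda''}$. Moreover $NN^\top=K-pp^\top$, $N^\top u=0$, $N\mathbf t=0$ and $NA^\top=0$. Define
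$$J_\theta=p\mathbf t^\top+\cos\theta\,(A-p\mathbf t^\top)+\sin\theta\,N.$$
The three terms have orthogonal row spaces, and therefore
$$J_0=A,\qquad J_\theta\mathbf t=A\mathbf t,\qquad J_\theta J_\theta^\top=\cos^2\theta\,\bar K+\sin^2\theta\,K,\qquad-J_{\pi/2}^\top u=\sqrt{u^\top Ku}\;\mathbf t.\tag{8}$$

**Step 3: closing the path.** Let $P=p/\mathbf t_z$. By (7), $\mathbf 1^\top P$ is negative at $\sigma=0$ and positive at $\sigma=1$. Take a smooth bump $[0,1]\to[0,1]$ that vanishes near the endpoints and equals one on most of the interval. By the intermediate value theorem, some multiple $\sigma(s)$ of it, with factor in $(0,1)$, satisfies $\int_0^1\mathbf 1^\top P\,ds=0$.

Let $Q$ permute the groups cyclically. Extend $(K,u)(s)=(K_{\sigma(s)},u_{\sigma(s)})$ to all real $s$ by
$$(K,u)(s+1)=(QK(s)Q^\top,\,Qu(s)).$$
The objects $K_0$, $u_0$, $\bar K$ and $\mathcal K$ are invariant under $Q$. So the path is smooth and $q$-periodic, and (8) holds along it. The vector $\int_0^qP\,ds$ lies in $\mathcal G$, is invariant under $Q$, and has zero sum. It is therefore zero.

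Define
$$\Gamma(z)=\int_0^z\frac{\mathbf t}{\mathbf t_z}(z'/T)\,dz',\qquad e(x)=x-\Gamma(z),\qquad\Pi=De=I-\Gamma'(z)e_z^\top.$$
Since $A\Gamma'=P$, the function $A\Gamma$ is periodic and hence bounded. Also $\Pi\mathbf t=0$ and $\|\Pi\|=O(1)$. The last coordinate of $e$ is zero, so $\|\Pi^\top e\|\ge\|e\|$.

**Step 4: the model.** Let $\theta:[0,\infty)\to[0,\pi/2]$ be smooth, equal to $\pi/2$ on $[0,2]$, eventually zero, and such that $|s\,\theta'(s)|\le\varepsilon_2$. This standard logarithmic cutoff exists because $\int^\infty ds/s$ diverges. Set
$$H(x)=Ax+\big(J_{\theta(\|e\|)}(z/T)-A\big)e+\varepsilon_1\big(\sqrt{1+\|e\|^2}-1\big)\mathbf 1 .$$
Differentiating the middle term produces three contributions:

- The factor $e$ gives $(J_\theta-A)\Pi$, which equals $J_\theta-A$ by (8).
- The argument $\theta$ gives $O(\|e\|\,|\theta'(\|e\|)|)=O(\varepsilon_2)$.
- The argument $z/T$ gives a term that vanishes where $\theta=0$. Elsewhere $\|e\|$ is bounded, so this term is at most $\varepsilon_2$ for large $T$.

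With $b=\Pi^\top e/\sqrt{1+\|e\|^2}=O(1)$, we obtain, uniformly in $x$,
$$DH=J_\theta+\varepsilon_1\mathbf 1b^\top+O(\varepsilon_2).\tag{9}$$
By (8), $J_\theta J_\theta^\top$ lies in the convex hull of $\bar K$, $K_0$ and the cyclic shifts of $K_1$. This is a fixed compact subset of $\mathcal K$. So $H$ satisfies (1) everywhere when $\varepsilon_1$ and $\varepsilon_2$ are small. Its second derivatives are bounded, because $\Gamma'$ and $J_\theta$ are periodic in $z$ and the middle term has bounded support in $e$.

**Step 5: the curve attracts.** Let $V=\|e\|^2$, so that $\nabla V=2\sqrt{1+\|e\|^2}\,b$. On the shell $1\le V\le2$ we have $J_\theta=J_{\pi/2}=:J$ and $\|b\|^2\ge1/2$.

Let $\tilde u_i=a(t_0,\|\nabla H_i\|)$ be the actual weights. By (9),
$$\|\nabla H_i\|^2=K_{ii}+2\varepsilon_1(Jb)_i+O(\varepsilon_1^2+\varepsilon_2),$$
so $\|\tilde u-u\|\le2L\varepsilon_1\|Jb\|+O(\varepsilon_1^2+\varepsilon_2)$. Also $\langle b,J^\top u\rangle=0$, by (8) and $\Pi\mathbf t=0$. Consequently
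$$\begin{aligned}\langle b,-DH^\top\tilde u\rangle&=-\langle Jb,\tilde u-u\rangle-\varepsilon_1\|b\|^2\,\mathbf 1^\top\tilde u+O(\varepsilon_2)\\&\le\varepsilon_1\|b\|^2\big(2L\Lambda-n\,\underline a(t_0)\big)+O(\varepsilon_1^2+\varepsilon_2)\le-\varepsilon_1/4.\end{aligned}\tag{10}$$
The last inequality uses (7), a small $\varepsilon_1$, and then a small $\varepsilon_2$.

**Step 6: labels and batches.** Put $h(x)=\varepsilon_3H(x/\varepsilon_3)$, $y=-t_0\mathbf 1$ and $x^0=0$. The Jacobians are unchanged. On $\{V\le2\}$ the map $H$ is bounded, because $Ax=A\Gamma+Ae$. So on $\mathcal T=\{x:V(x/\varepsilon_3)\le2\}$, the residual tends uniformly to $t_0\mathbf 1$ as $\varepsilon_3\to0$. For small $\varepsilon_3$, this gives $f\ge f(x^0)/2$ on $\mathcal T$.

Add $n'$ samples $h_{n+l}=j_1x'_l$, with new parameters $x'_l$ initialized at zero and labels zero. Condition (1) is preserved, and the new parameters never move. A batch whose only active sample is $i$ has update direction $-a(r_i,\|\nabla h_i\|)\,r_i\nabla h_i/B$. The sum of these directions tends uniformly on $\mathcal T$ to $-t_0DH^\top\tilde u/B$ as $\varepsilon_3\to0$.

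By (10) and Remark A.2, Lemma A.1 applies to $V(x/\varepsilon_3)$ for small $\varepsilon_3$ and large $n'$. The method stalls. ∎

### B.4 Proof of Theorem 4.6

Let $X=UU^\top$. Denote its upper left $2\times2$ block by $Y$ and its other diagonal entries by $s_0,\dots,s_3$. Let $Z$ be the matrix unit at position $(1,1)$, and $E_l$ the one at the position of $s_l$. Matrix norms are Frobenius norms.

For a block diagonal matrix $A=G\oplus\operatorname{diag}(g_0,\dots,g_3)$, the motion $\dot U=AU$ gives
$$\dot Y=\mathcal L_YG:=GY+YG,\qquad\dot s_l=2g_ls_l.\tag{11}$$
For $Y\succ0$, the operator $\mathcal L_Y$ is self-adjoint and invertible on symmetric matrices. If the sample $A$ has negative residual, its normalized descent direction is $F_AU$, where
$$F_A=\frac A{\sqrt{\langle A^2,X\rangle}}$$
depends only on $(Y,s)$.

We will take $X^*=I+DZ$ with $D$ large, so that every sample with $G_{11}>0$ has negative residual. Let $\mathcal H$ be the space of block diagonal matrices with $G_{11}=0$. We build a trap using only $\mathcal H$ and then perturb it.

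**Step 1: a closed loop with $G_{11}>0$.** The functions
$$\xi=\log Y_{11},\qquad\zeta=\frac{Y_{22}}{Y_{11}+Y_{22}},\qquad w=\operatorname{sign}(Y_{12})\sqrt{\log\frac{Y_{11}Y_{22}}{\det Y}}$$
map the positive definite cone diffeomorphically onto $\mathbb R\times(0,1)\times\mathbb R$. Under (11),
$$\dot\xi=2G_{11}+\frac{2G_{12}Y_{12}}{Y_{11}},\qquad2w\dot w=2G_{12}Y_{12}\Big(\frac1{Y_{11}}+\frac1{Y_{22}}\Big).$$
Hence $2G_{11}=\dot\xi-2\zeta w\dot w$. Define a curve $\Gamma$ by
$$w=1-\cos t,\qquad\zeta=\tfrac12-\tfrac14\sin t,\qquad\xi=\int_0^t\big(2\zeta w\dot w+\tfrac14\big).$$
Since $\int_0^{2\pi}2\zeta w\dot w=-\pi/2$, this is a smooth embedded closed curve with $\Gamma(0)=I$. Along it,
$$(\mathcal L_\Gamma^{-1}\dot\Gamma)_{11}=\tfrac18.\tag{12}$$

**Step 2: attraction to the loop.** Near $\Gamma$, let $N(Y)$ be $Y$ minus its nearest point on $\Gamma$. Then $N$ is smooth, $N\perp\dot\Gamma$, and $\nabla\|N\|^2=2N$. Let $G^\circ(Y)$ be $-\mathcal L_YN$ with its $(1,1)$ entry set to zero. Under (11) with $G=G^\circ(Y)$,
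$$\frac d{dt}\|N\|^2=2\langle\mathcal L_YN,G^\circ\rangle=-2\|G^\circ\|^2 .$$
If $G^\circ=0$, then $N=\sigma\mathcal L_Y^{-1}\operatorname{diag}(1,0)$ for a scalar $\sigma$, and so
$$0=\langle N,\dot\Gamma\rangle=\sigma\,(\mathcal L_Y^{-1}\dot\Gamma)_{11}.$$
By (12), this forces $N=0$ when $Y$ is close to $\Gamma$. Fix $\varepsilon_1$ so that $G^\circ\ne0$ whenever $0<\|N\|\le2\varepsilon_1$, and so that this tube lies in the cone and in the domain of $N$.

**Step 3: copying $Y$ into the scalar blocks.** Let $B_1,B_2,B_3$ be the matrices
$$\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&1\end{pmatrix},$$
scaled to unit norm. Their squares form a basis of the symmetric $2\times2$ matrices. So the functionals $\ell_l(Y)=\langle B_l^2,Y\rangle$ define a linear isomorphism $\ell$, with $\ell(I)=(1,1,1)$. They are positive on the cone.

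Define a field $\mathcal A=G\oplus\operatorname{diag}(g)$ with values in $\mathcal H$ by
$$G=\frac1{\sqrt{s_0}}\,G^\circ\Big(\ell^{-1}\Big(\frac{s_1}{s_0},\frac{s_2}{s_0},\frac{s_3}{s_0}\Big)\Big),\qquad g_0=0,\qquad g_l=M\Big(\frac1{\sqrt{s_l}}-\frac1{\sqrt{\ell_l(Y)}}\Big)$$
for $l=1,2,3$. Consider the five functions
$$V_0=\frac{(s_0-1)^2}{\varepsilon_2^2},\qquad V_l=\frac{(s_l-\ell_l(Y))^2}{\varepsilon_2^2}\quad(l=1,2,3),\qquad V_4=\frac{\|N(Y)\|^2}{\varepsilon_1^2}.$$
Flatten $V_4$ smoothly between the values 3 and 4, and extend it by a constant greater than 2 outside the tube. Let $\mathcal T=\{\max_jV_j\le2\}$. For small $\varepsilon_2$, this is a compact set of pairs $(Y,s)$ with $Y\succ0$ and $s>0$.

On $\mathcal T$ we have $G=G^\circ(Y)+O(\varepsilon_2)$. Fix $\varepsilon_2$ so that $\dot V_4<0$ on the shell $\mathcal T_4$.

On $\mathcal T_l$, for $l=1,2,3$, the velocity $\dot s_l$ has the sign of $\ell_l-s_l$ and size at least a constant times $M$. The velocity $\dot\ell_l$ does not depend on $M$. Fix $M$ so that $\dot V_l<0$ on $\mathcal T_l$.

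Finally, add the *anchor field* $-\operatorname{sign}(s_0-1)F_{E_0}$. It gives $\dot V_0<0$ on $\mathcal T_0$ and does not affect the other four functions. By compactness, all five strict inequalities survive uniformly small changes of $\mathcal A$.

**Step 4: realizing the field by samples.** Let $\mathcal V$ be the uniform closure on $\mathcal T$ of the linear span of the fields $F_A$ with $0\ne A\in\mathcal H$. We show that $\mathcal A\in\mathcal V$. If $A,A'\in\mathcal H$ are supported on disjoint blocks and $A'\ne0$, then
$$\frac A{\sqrt{\langle A'^2,X\rangle}}=\lim_{t\to0}\frac{F_{tA+A'}+F_{tA-A'}}{2t}\in\mathcal V.\tag{13}$$

Taking $A=E_l$ and $A'=B_l\oplus0$ gives $E_l/\sqrt{\ell_l}\in\mathcal V$. Also $E_l/\sqrt{s_l}=F_{E_l}$. This accounts for the components $g_l$.

Next take $A=G'\oplus0$ with $G'_{11}=0$, and $A'=E_0+\sum_{l=1}^3\sqrt{b_l}\,E_l$. Then (13) gives
$$A\,s_0^{-1/2}\Big(1+\sum_{l=1}^3b_l\frac{s_l}{s_0}\Big)^{-1/2}\in\mathcal V\qquad\text{for all }b\ge0.$$
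One-sided derivatives at $b=0$ are uniform limits of finite differences. They give $As_0^{-1/2}$ times every monomial in the ratios $s_l/s_0$. By the Weierstrass theorem, the component $G$ also lies in $\mathcal V$.

Since $F_{-A}=-F_A$, the coefficients of an approximation can be taken positive, and also rational. So there are an integer $p$ and a finite list $A_i\in\mathcal H$, with repetitions, such that $\frac1p\sum_iF_{A_i}$ can replace $\mathcal A$ in Step 3. This remains true after we replace each $A_i$ by $A_i+\varepsilon_3Z$, for a small $\varepsilon_3>0$.

**Step 5: the data set.** Take these $A_i$, together with $p$ anchor samples $D'E_0$, and let $X^*=I+DZ$. Consider batches with one active sample, and write $c$ for $\lambda$ in the case of NSGD.

- An anchor has residual $D'(s_0-1)$, and among $(Y,s)$ it moves only $s_0$. On $\mathcal T_0$, its update direction tends to $-c\operatorname{sign}(s_0-1)F_{E_0}U$ as $D'\to\infty$.
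- Sample $A_i$ has residual $\langle A_i,X-I\rangle-D\varepsilon_3$. On $\mathcal T$, its update direction tends to $cF_{A_i}U$ as $D\to\infty$.

Both limits are uniform. Fix $D'$ large, and then $D$ large. The summed updates then satisfy the five strict drift inequalities. Moreover $\min_{\mathcal T}f>\frac12\max_{\mathcal T}f$, because the terms $D^2\varepsilon_3^2$ dominate the loss. Pad with zero matrices as in Remark A.2, so that also $n>21$.

The five drifts and the loss are continuous functions of the measurements and of $X$. They do not involve $m$, and $X$ ranges over a compact set. So the strict inequalities hold on an open set of measurements, with labels $\langle A_i,X^*\rangle$. Choose a member of this set that spans the 21-dimensional space of symmetric matrices.

Update directions have norm at most $c$, and $\|U\|^2=\operatorname{tr}X$ is bounded on $\mathcal T$. Hence Lemma A.1 applies with a constant independent of $m$.

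All $V_j$ vanish at $X=I$, and $\mathbb E\|X^0-I\|^2=42/m$. With probability at least $1-C/m$, the matrix $X^0$ therefore lies in a fixed compact neighborhood $\mathcal N$ of $I$ on which $X\succ0$ and $\max_jV_j\le1$. This proves claim 2.

**Step 6: SGD converges.** Write $f(U)=\mathcal F(X)$. Since the $A_i$ span, $\mathcal F$ is a positive definite quadratic form in $X-X^*$. The gradient flow is $\dot U=-2Q(t)U$, with $Q=\nabla\mathcal F(X)$, and it is bounded. Bounded gradient flows of real analytic functions converge to critical points (Łojasiewicz). So $X\to\bar X$ and $Q\to\bar Q$, with $\bar Q\bar X=0$.

Since $U^0$ has rank 6, every solution of $\dot v=-2Q(t)v$ is a fixed linear combination of the columns of $U(t)$. Every solution is therefore bounded.

Suppose $\bar Q$ has a negative eigenvalue. Choose $-\sigma\in(\lambda_{\min}(\bar Q),0)$ that is not an eigenvalue. With $\hat v=v/\|v\|$ and $\mathcal R=\hat v^\top\bar Q\hat v$, we have, as $t\to\infty$,
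$$\dot{\mathcal R}=-4\|(\bar Q-\mathcal RI)\hat v\|^2+o(1),\qquad\frac d{dt}\log\|v\|=-2\mathcal R+o(1).$$
A solution started at a late time from the bottom eigenvector cannot cross the level $\mathcal R=-\sigma$, so it grows exponentially. This is a contradiction. Hence $\bar Q\succeq0$, and
$$2\mathcal F(\bar X)=\langle\bar Q,\bar X-X^*\rangle=-\langle\bar Q,X^*\rangle\le0.$$
Thus $f\to0$ along the flow. By Dini's theorem, the convergence is uniform over $X^0\in\mathcal N$.

Choose $\bar f>0$ so that $X\succeq I/2$ whenever $f\le\bar f$. On this set,
$$\|\nabla f\|^2=4\langle Q^2,X\rangle\ge c_1f,\qquad\|\nabla f_S\|^2\le C_1f,$$
and the Hessian of $f$ is bounded nearby, with constants independent of $m$. For small steps, the descent inequality gives
$$\mathbb E[f(U^{k+1})\mid U^k]\le(1-c_1\eta_k/2)f(U^k).$$
By Ville's inequality, once $f\le\delta\bar f/2$, the loss tends to zero with probability at least $1-\delta/2$.

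It remains to reach that level. The flow reaches $\delta\bar f/4$ in a fixed time. SGD induces a recursion for $X^k$ that does not involve $m$. As the steps tend to zero, this recursion converges in probability to the flow, uniformly over bounded time intervals and over $X^0\in\mathcal N$ (the ODE method [11]). So for small $\bar\eta(\delta)$, SGD reaches $\delta\bar f/2$ with probability at least $1-\delta/2$. This proves claim 1. ∎
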